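\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\title{A Note on Asynchronous Data Loss beyond Poisson Sampling: Sharp Bounds for the Hayashi--Yoshida Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some observations cancel out of the Hayashi--Yoshida (H--Y) estimator. Georgiadis showed that, for independent homogeneous Poisson observation times with rates $a$ and $b$, the long-run proportion of these \emph{nonextant data points} is $(a^3+b^3)/(a+b)^3$. Its least value is $25\%$, attained at $a=b$.

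We strengthen this theorem in three ways. First, the same expression is a sharp lower bound on the average loss for all Cox inputs, with arbitrary and arbitrarily dependent intensities. It is also a lower bound for conditionally independent Hawkes, Poisson cluster and bursty renewal inputs. The bound holds at every finite horizon, with no error term. Second, if every linear combination of observations that cancels is counted, the sharp bound rises to $(a^2-ab+b^2)/(a^2+ab+b^2)$, so the least loss is one third. Third, for any two independent stationary simple point processes of finite intensity, constant rates minimize both losses among all exogenous time changes, up to an absolute additive constant. When the two processes have the same law, equal rates are optimal.

The proofs rest on a submodularity property of the loss. We also determine the least number of products needed to write the estimator.
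\end{abstract}

\section{Introduction}

The estimator of Hayashi and Yoshida~\cite{HY05} measures the covariation of two securities observed at different times. It adds up the products of price increments over all pairs of overlapping observation intervals. Its statistical error has been studied at length, from asymptotic normality~\cite{HY08} to recent deviation results under Poisson sampling~\cite{DY26}.

The sum telescopes. Palandri~\cite{P06} and Bibinger~\cite{B11} used this to shorten it, and Bibinger related the shortened sum to the \emph{refresh times} of~\cite{BHLS11}. Georgiadis~\cite{G24} observed that telescoping removes some observations from the output altogether, and called them \emph{nonextant}. For independent homogeneous Poisson inputs with rates $a$ and $b$, a long horizon, and boundary effects ignored, he found their average proportion to be
\begin{equation}\label{eq:f}
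f(a,b)=\frac{a^3+b^3}{(a+b)^3}=\frac14+\frac{3(a-b)^2}{4(a+b)^2};
\end{equation}
see \cite[Theorem 10, Corollary 11 and Theorem 12]{G24}. We know of no later improvement of this result.

His computation uses the fact that successive observations belong to one security or the other according to independent tosses of one fixed coin. This fails when the ratio of the trading intensities varies, or when trades arrive in bursts. One might hope to lose less than $25\%$ by letting the intensities alternate, so that the two securities tend to take turns. Moreover, a count of single points misses joint changes of several prices that leave the output untouched. This note addresses both matters.
\begin{itemize}
\item No choice of intensities, deterministic or random, brings the average loss below $f(a,b)$. Neither does self-excitation, nor clustering in the sense of Section~\ref{sec:adv}. This holds at every finite horizon (Theorem~\ref{thm:main}).
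\item For the same inputs, the average proportion of lost \emph{dimensions} is at least
\begin{equation}\label{eq:g}
g(a,b)=\frac{a^2-ab+b^2}{a^2+ab+b^2}=\frac13+\frac{2(a-b)^2}{3(a^2+ab+b^2)},
\end{equation}
and this is sharp too (Theorem~\ref{thm:main}).
\item The optimality of constant and equal rates does not depend on the Poisson law. It holds for independent copies of any stationary simple point process of finite intensity, with no renewal, mixing or further moment assumption (Theorem~\ref{thm:clock} and Corollary~\ref{cor:equal}).
\end{itemize}

The closest relatives of these inequalities are in queueing theory. Ross~\cite{R78} conjectured that a fluctuating arrival intensity makes a queue perform worse. Rolski~\cite{R81} proved this for the mean delay at a single server, and Chang, Chao and Pinedo~\cite{CCP91} compared blocking probabilities for certain Cox arrivals. The lost dimensions can be read as the blocked arrivals and unused services of a queue with room for two customers, so our bound for Cox inputs is of Ross's type. We borrow from that literature the device of averaging over a shift and applying Jensen's inequality. Our use of submodularity follows the ideas behind Hajek's multimodular functions~\cite{H85} and the L-convex functions of Murota and Shioura~\cite{MS04}. The comparison of associated variables with independent ones is known~\cite{CV04}; see \cite{BY14,LS18} for related comparisons of point processes. What we add is that the losses of the H--Y estimator have this structure, and the sharp bounds that follow when neither input is Poisson and both run at varying speeds.

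\subsection{Structure of paper}

We begin with the two measures of loss, an example that separates them, and the adversaries that generate our inputs. Second, we express both measures through the order in which the observations arrive. Third, we prove submodularity, deduce that constant rates are optimal, and compare clustered inputs with Poisson inputs. This gives the main theorem, followed by versions for single sample paths, for one unrestricted input, and for $d$ securities. Finally, we give a linear-time algorithm and tabulate the bounds. Two routine computations are in the appendix.

\section{Preliminaries and results: definitions, examples and proofs}

\subsection{The estimator and two measures of loss}

Fix $T>0$. The \emph{inputs} are two disjoint finite sets $\Pi^{(l)}=\{t^{(l)}_1<\dots<t^{(l)}_{n_l}\}\subset(0,T]$, $l=1,2$. The points of $\Pi^{(l)}$ cut $\RR$ into intervals $I^{(l)}_0,\dots,I^{(l)}_{n_l}$, where $I^{(l)}_i=(t^{(l)}_i,t^{(l)}_{i+1}]$ for $1\le i<n_l$ and the first and last intervals are unbounded. For observed prices $x\in\RR^{n_1}$ and $y\in\RR^{n_2}$, the H--Y estimator is the bilinear form
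\[
H(x,y)=\sum_{i=1}^{n_1-1}\sum_{j=1}^{n_2-1}(x_{i+1}-x_i)(y_{j+1}-y_j)\,\one\{I^{(1)}_i\cap I^{(2)}_j\ne\emptyset\}.
\]

Call a direction $(u,v)\in\RR^{n_1}\times\RR^{n_2}$ \emph{nonextant} if $H(x+u,y+v)=H(x,y)$ for all $x,y$. Equivalently, $H(u,\cdot)=0$ and $H(\cdot,v)=0$. A data point is nonextant in the sense of~\cite{G24} when its coordinate direction is nonextant. We write
\begin{align*}
F&=\text{the number of nonextant data points},\\
D&=\text{the dimension of the space of nonextant directions}.
\end{align*}
Thus $F\le D=n_1+n_2-2\rank H$.

\begin{remark}
The estimator can be computed from $n_1+n_2-D$ linear combinations of the prices, and from no fewer. Both measures are algebraic. We make no claim about statistical bias or efficiency.
\end{remark}

As in~\cite{G24}, we label the points of $\Pi^{(1)}$ by $A$ and those of $\Pi^{(2)}$ by $B$. Reading the labels in time order gives the \emph{word} $w$ of the inputs, of length $|w|=n_1+n_2$.

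\subsection{Concrete example}

The example in~\cite{G24} has the word $BAAAABAABBBAB$. In our indexing its estimator is
\begin{equation}\label{eq:example}
H=(x_5-x_1)(y_2-y_1)+(x_7-x_4)(y_3-y_2)+(x_7-x_6)(y_6-y_3).
\end{equation}
The prices $x_2,x_3,y_4,y_5$ are absent, so $F=4$. The rank is $3$, so $D=7$. Two of the three further directions add a constant to all prices of one security. The third raises $x_4,x_6,x_7$ by a common amount. It changes the total return $x_7-x_1$ as much as we like, and $H$ does not move.

The difference between the measures can be of the order of the sample size. For the word $(AAB)^k$, Theorem~\ref{thm:rank} below gives $F\le9$ and $D\ge k$.

\subsection{Clocked and clustered adversaries, asynchronous inputs}\label{sec:adv}

A \emph{base process} is a stationary simple point process on $\RR$ of intensity $1$. A \emph{clock} is a continuous nondecreasing function $\Lambda$ with $\Lambda(0)=0$. Running a base process $\xi$ on $\Lambda$ gives the point process that has $\xi(0,\Lambda(t)]$ points in $(0,t]$. A linear clock is called \emph{steady}.

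For each adversary below, $a=\E n_1$ and $b=\E n_2$ are assumed positive and finite. They are the average rates when $T$ is the unit of time.

\subsubsection{The $(a,b)$-clocked adversary}

This adversary has two independent base processes $\xi,\eta$. It draws a pair of clocks $(\Lambda_1,\Lambda_2)$ from any joint law, independently of $(\xi,\eta)$. The inputs are $\xi$ run on $\Lambda_1$ and $\eta$ run on $\Lambda_2$. Poisson base processes on deterministic steady clocks give the inputs of~\cite{G24}. Poisson base processes on arbitrary random clocks give what we call \emph{Cox inputs}.

\subsubsection{The $(a,b)$-clustered adversary}

For positive random variables of mean $1$, write $Y\cx Y'$ if $\E\psi(Y)\le\E\psi(Y')$ for every convex Lipschitz function $\psi$ on $[0,\infty)$. Call a simple point process $\Pi$ on $(0,T]$ \emph{clustered} if one of the following holds.
\begin{itemize}
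\item[(C1)] Its mean function $t\mapsto\E\,\Pi(0,t]$ is finite and continuous, and it is \emph{associated}. That is, any two bounded nondecreasing functions of its counts in finitely many disjoint intervals have nonnegative covariance.
\item[(C2)] It is a renewal base process run on a deterministic clock, and the gap $Y$ of the renewal process satisfies $\mathrm{Exp}(1)\cx Y$.
\end{itemize}
The clustered adversary first draws an \emph{environment} from an arbitrary law. Given the environment, it draws the two inputs as independent clustered processes, whose laws may depend on the environment in any measurable way.

Bounded increasing functionals of a Poisson process are nonnegatively correlated, by the Harris--FKG inequality \cite[Theorem 20.4]{LP17}. Hence (C1) covers all simple Poisson cluster processes with finite continuous mean function. By the cluster representation~\cite{HO74}, these include linear self-exciting Hawkes processes with time-varying baseline. Condition (C2) covers gaps that are mixtures of exponentials, such as gamma and Weibull gaps of shape at most $1$. The environment allows both securities to be driven by common random market activity. In particular, Cox inputs are included.

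Under either adversary the inputs are conditionally independent and have no fixed atoms, so they are almost surely disjoint.

\subsection{Overlaps}

For a word $w$, let $U_A(w)$ be the number of letters $A$ with no adjacent $B$, and define $U_B(w)$ symmetrically. A \emph{pair} consists of two adjacent unequal letters. Let $R(w)$ be the largest number of disjoint pairs in $w$. Put
\[
U=U_A+U_B,\qquad V=|w|-2R.
\]
Every pair that meets an initial block $A^kB$, $k\ge1$, contains the $B$ of that block. Therefore
\begin{equation}\label{eq:greedy}
R(A^kBw')=1+R(w'),\qquad\text{and likewise}\qquad R(B^kAw')=1+R(w').
\end{equation}
So pairing greedily from the left is optimal. The ends of the successive blocks are the refresh times.

\begin{thm}\label{thm:rank}
For all inputs, $\rank H=(R-1)^+$. Moreover,
\[
V\le D\le V+2\qquad\text{and}\qquad U\le F\le U+8 .
\]
\end{thm}

\begin{proof}
Let $M(w)$ be the matrix with entries $\one\{I^{(1)}_i\cap I^{(2)}_j\neq\emptyset\}$ for $0\le i\le n_1$, $0\le j\le n_2$. Its ones form a staircase from $(0,0)$ to $(n_1,n_2)$, which moves to the next row at each $A$ and to the next column at each $B$. Call a nonzero entry a \emph{pivot} if it is the only nonzero entry of its row, or the only one of its column. Deleting the row and the column of a pivot lowers the rank by exactly one.

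We claim that $\rank M(w)=R(w)+1$. If $w$ does not contain both letters, then $M(w)$ is a single row or column of ones and $R(w)=0$. Otherwise, by symmetry, let $w=A^kBw'$ with $k\ge1$. The entry $(0,0)$ is a pivot. Deleting its row and column leaves $k-1$ zero rows followed by $M(w')$. The claim follows from \eqref{eq:greedy} by induction.

If $n_1n_2=0$, then $H=0$ and $R=0$. Otherwise delete the rows and columns of the pivots $(0,0)$ and $(n_1,n_2)$. What remains is the matrix of $H$ in terms of the increments, and it has rank $R-1$. The increments can take arbitrary values, so $\rank H=R-1$. The bounds on $D$ follow.

The bounds on $F$ are the criterion of~\cite{G24}, with the boundary accounted for. For $1\le i<n_1$, let $\sigma_i(y)$ be the sum of the increments of $y$ over the bounded intervals that meet $I^{(1)}_i$, and put $\sigma_0=\sigma_{n_1}=0$. The coefficient of $x_i$ in $H$ is $\sigma_{i-1}-\sigma_i$.

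If the $i$th $A$ has no adjacent $B$, then $I^{(1)}_{i-1}\cup I^{(1)}_i$ lies in a single interval $I^{(2)}_j$, which is unbounded if $i\in\{1,n_1\}$. Hence $\sigma_{i-1}=\sigma_i$ and the point is nonextant. Conversely, let $1<i<n_1$. If the $i$th $A$ is immediately followed by the $j$th $B$ and $j<n_2$, then the bounded interval $I^{(2)}_j$ meets $I^{(1)}_i$ but not $I^{(1)}_{i-1}$. So $\sigma_{i-1}\ne\sigma_i$. By reflection, the same conclusion holds if the $i$th $A$ is immediately preceded by a $B$ other than the first. Thus at most four nonextant points of $\Pi^{(1)}$ are not counted by $U_A$. The argument for $\Pi^{(2)}$ is the same.
\end{proof}

\subsection{Submodularity, steady clocks, average data loss}

From now on $L$ denotes any one of $U_A,U_B,V$. This family is unchanged when the two letters are exchanged, so a statement proved for one input also holds for the other. We have $0\le L(w)\le|w|$. Joining two words creates at most one new adjacency, and hence
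\begin{equation}\label{eq:concat}
L(w)+L(w')-2\le L(ww')\le L(w)+L(w').
\end{equation}
It follows that
\begin{equation}\label{eq:lip}
\text{inserting or deleting one letter changes $L$ by at most $4$.}
\end{equation}

\subsubsection{Submodularity and convexity}

Fix $n\ge0$. For an integer vector $h=(h_0\le\dots\le h_{n+1})$, put
\[
L[h]=L\big(A^{h_1-h_0}\,B\,A^{h_2-h_1}\,B\cdots B\,A^{h_{n+1}-h_n}\big).
\]
This word has $n$ letters $B$, which separate possibly empty \emph{runs} of $A$'s numbered $0,\dots,n$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

\begin{lem}\label{lem:sub}
The loss is submodular: $L[h\vee h']+L[h\wedge h']\le L[h]+L[h']$.
\end{lem}

\begin{proof}
A convex function of the difference of two coordinates is submodular, and so is a sum of such functions. Let $c_j\in\{0,1,2\}$ be the number of $B$'s bordering run $j$. Then
\[
U_A[h]=\sum_{j=0}^n(h_{j+1}-h_j-c_j)^+,\qquad U_B[h]=\sum_{j=1}^n(1-h_{j+1}+h_{j-1})^+,
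\]
which settles these two cases.

For $V$, let the $j$th $B$ look for a partner on its right ($\varepsilon_j=1$) or on its left ($\varepsilon_j=0$). Put $\varepsilon_0=0$ and $\varepsilon_{n+1}=1$. Run $j$ is then chosen by $\varepsilon_j+1-\varepsilon_{j+1}$ letters $B$. The best pairing consistent with these choices leaves $(h_{j+1}-h_j-\varepsilon_j-1+\varepsilon_{j+1})^+$ letters of that run unpaired. Writing $\chi=h+\varepsilon$, we obtain
\[
n_1-R=\min\Big\{\sum_{j=0}^n(\chi_{j+1}-\chi_j-1)^+:\ \chi\in\mathbb Z^{n+2},\ h+\alpha\le\chi\le h+\beta\Big\},
\]
where $\alpha=(0,\dots,0,1)$ and $\beta=(0,1,\dots,1)$. If $\chi,\chi'$ are minimizers for $h,h'$, then $\chi\vee\chi'$ and $\chi\wedge\chi'$ are feasible for $h\vee h'$ and $h\wedge h'$. The sum is submodular in $\chi$, so $n_1-R$ is submodular in $h$. Finally, $V=2(n_1-R)+n-(h_{n+1}-h_0)$.
\end{proof}

Let $\xi$ be a base process, with counting function $N$ given by $N(0)=0$ and $N(t)-N(s)=\xi(s,t]$ for $s<t$. On the cone of real vectors $z=(z_0\le\dots\le z_{n+1})$, define
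\[
\Phi_n(z)=\E\,L[N(z_0),\dots,N(z_{n+1})].
\]
This is the expected loss on $(z_0,z_{n+1}]$ when the $A$'s are the points of $\xi$ and the $B$'s are placed at $z_1,\dots,z_n$. The next lemma is an instance of a principle from the theory of L-convex functions~\cite{MS04}. We include a direct proof.

\begin{lem}\label{lem:convex}
For every base process $\xi$, the function $\Phi_n$ is Lipschitz, invariant under adding a constant to all coordinates, and convex.
\end{lem}

\begin{proof}
The Lipschitz property follows from \eqref{eq:lip} and $\E|N(t)-N(s)|=|t-s|$. The invariance follows from stationarity. Since $N$ is nondecreasing, it commutes with $\vee$ and $\wedge$. So $\Phi_n$ is submodular by Lemma~\ref{lem:sub}.

Take $z,z'$ in the cone, and suppose that the coordinates of $z-z'$ lie in an interval of length $\delta$. Add a constant to $z$ and subtract it from $z'$ so that this interval becomes $[-\delta/2,\delta/2]$. Then replace $(z,z')$ by $(z\vee z',z\wedge z')$. These two steps stay in the cone, preserve $z+z'$, and do not increase $\Phi_n(z)+\Phi_n(z')$. Afterwards the coordinates of the difference lie in $[0,\delta/2]$.

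Under iteration both vectors converge to the original midpoint. By continuity,
\[
2\Phi_n\big((z+z')/2\big)\le\Phi_n(z)+\Phi_n(z').
\]
A continuous midpoint convex function is convex.
\end{proof}

\subsubsection{Steady clocks and equal rates}

Let $\xi,\eta$ be independent base processes and $a,b\ge0$. Let $w_t$ be the word that they generate on $(0,t]$ when run on steady clocks of slopes $a$ and $b$, and put $e(t)=\E L(w_t)$. We have $0\le e(t)\le(a+b)t$. By stationarity and \eqref{eq:concat},
\[
e(s)+e(t)-2\le e(s+t)\le e(s)+e(t).
\]
So the \emph{loss rate} $\ell_L(a,b)=\ell_L^{\xi,\eta}(a,b)=\lim_{t\to\infty}e(t)/t$ exists by Fekete's lemma, and
\begin{equation}\label{eq:fekete}
t\,\ell_L(a,b)\le e(t)\le t\,\ell_L(a,b)+2\qquad(t>0).
\end{equation}
Rescaling time shows that $\ell_L$ is positively homogeneous of degree one. We put $\ell_U=\ell_{U_A}+\ell_{U_B}$.

\begin{thm}\label{thm:clock}
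Let $\xi,\eta$ be any independent base processes. Then $\ell_L$ is convex on $[0,\infty)^2$, and the word $w$ of every $(a,b)$-clocked adversary satisfies $\E L(w)\ge\ell_L(a,b)$. Consequently
\[
\E F\ge\ell_U(a,b)\qquad\text{and}\qquad\E D\ge\ell_V(a,b).
\]
Deterministic steady clocks exceed these two bounds by at most $12$ and $4$, respectively.
\end{thm}

\begin{proof}
First let the clocks be deterministic, with $\Lambda_1(T)=a\ge0$ and $\Lambda_2(T)=b\ge0$. If $b=0$, then $w=w_1$ and \eqref{eq:fekete} applies. So let $b>0$. Extend the clocks by $\Lambda_l(t+T)=\Lambda_l(t)+\Lambda_l(T)$. For $s>0$ put
\[
\tau(s)=\min\{t:\Lambda_2(t)\ge s\},\qquad\gamma(s)=\Lambda_1(\tau(s)).
\]
A point $s$ of $\eta$ produces a $B$ at time $\tau(s)$, almost surely preceded by exactly $N(\gamma(s))$ letters $A$. The function $\gamma$ is nondecreasing, $\tau(s+b)=\tau(s)+T$, and $\gamma(s+b)=\gamma(s)+a$. Hence, for $s\ge0$,
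\begin{equation}\label{eq:average}
\frac1b\int_0^b\gamma(u+s)\,du-\frac1b\int_0^b\gamma(u)\,du=\frac1b\int_0^s\big(\gamma(u+b)-\gamma(u)\big)\,du=\frac ab\,s .
\end{equation}

Fix an integer $k\ge1$. The word on $(0,(k+1)T]$ is a concatenation of $k+1$ words. Each has the law of $w$, because $\xi$ and $\eta$ are independent and stationary. For $u\in(0,b]$, this word contains as a contiguous piece the word $w^u$ on the window $(\tau(u),\tau(u+kb)]$. By \eqref{eq:concat},
\begin{equation}\label{eq:upper}
\E L(w^u)\le(k+1)\,\E L(w)+4 .
\end{equation}

Let $s_1<\dots<s_n$ be the points of $\eta$ in $(0,kb]$, where $n$ is random, and put $s_0=0$ and $s_{n+1}=kb$. The $B$'s of $w^u$ come from the points of $\eta$ in $(u,u+kb]$. Conditioning on $\eta$ and then using its stationarity gives
\[
\E L(w^u)=\E\,\Phi_n\big(\gamma(u+s_0),\dots,\gamma(u+s_{n+1})\big).
\]
Now average over $u$ with $\eta$ held fixed. Jensen's inequality, Lemma~\ref{lem:convex} and \eqref{eq:average} yield
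\[
\frac1b\int_0^b\E L(w^u)\,du\ \ge\ \E\,\Phi_n\Big(\frac ab s_0,\dots,\frac ab s_{n+1}\Big)=e(k)\ \ge\ k\,\ell_L(a,b).
\]
Combining this with \eqref{eq:upper} and letting $k\to\infty$ gives $\E L(w)\ge\ell_L(a,b)$.

Next apply this bound to clocks with slopes $(a,b)$ on $[0,t]$ and $(a',b')$ on $[t,2t]$. Together with \eqref{eq:concat} and \eqref{eq:fekete}, it gives
\[
t\,\ell_L(a+a',b+b')\le t\,\ell_L(a,b)+t\,\ell_L(a',b')+4 .
\]
Letting $t\to\infty$ shows that $\ell_L$ is subadditive. Being homogeneous, it is convex.

For random clocks, conditioning and Jensen's inequality give
\[
\E L(w)\ge\E\,\ell_L\big(\Lambda_1(T),\Lambda_2(T)\big)\ge\ell_L(a,b).
\]
The statements about $F$ and $D$ follow from Theorem~\ref{thm:rank} and \eqref{eq:fekete}.
\end{proof}

\begin{cor}\label{cor:equal}
If $\xi$ and $\eta$ have the same law, then every $(a,b)$-clocked adversary satisfies
\[
\frac{\E F}{a+b}\ge\ell_U(\tfrac12,\tfrac12),\qquad\frac{\E D}{a+b}\ge\ell_V(\tfrac12,\tfrac12).
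\]
Both bounds are attained in the limit $a=b\to\infty$ by deterministic steady clocks.
\end{cor}

\begin{proof}
The functions $\ell_U$ and $\ell_V$ are now symmetric, as well as convex and homogeneous. So each satisfies $\ell(a,b)=\frac12\ell(a,b)+\frac12\ell(b,a)\ge(a+b)\,\ell(\frac12,\frac12)$. Apply Theorem~\ref{thm:clock}.
\end{proof}

\subsubsection{Comparison with Poisson inputs}

\begin{lem}\label{lem:renewal}
Let $\xi$ be any base process. Let $\eta,\eta'$ be renewal base processes with gaps $Y\cx Y'$. Then $\ell^{\xi,\eta}_L\le\ell^{\xi,\eta'}_L$. The same holds with the roles of the inputs exchanged.
\end{lem}

\begin{proof}
We may assume $b>0$. Put $\rho=a/b$, and let $s_1<s_2<\cdots$ be the positive points of $\eta$. Under steady clocks, let $v_n$ be the word strictly between the first and the $(n+1)$st $B$. Then
\[
\E L(v_n)=\E\,\Phi_{n-1}(\rho s_1,\dots,\rho s_{n+1}).
\]
By Lemma~\ref{lem:convex}, this is the expectation of a convex Lipschitz function of the $n$ independent gaps $s_{j+1}-s_j$. Replacing them one at a time by independent copies of $Y'$ does not decrease it. So it suffices to show that $\E L(v_n)/n\to\ell_L^{\xi,\eta}(a,b)/b$ for every renewal base process $\eta$.

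Let $K_n$ be the number of observations that belong to exactly one of $v_n$ and $w_{n/b}$. At most $1+|\eta(0,n]-n|$ of them are $B$'s. Given $\eta$, the expected number of $A$'s among them is at most $\rho(s_1+|s_{n+1}-n|)$. Both bounds are almost surely $o(n)$ by the strong law, so $K_n/n\to0$ in probability.

Also $K_n\le|v_n|+|w_{n/b}|$. Each of these two lengths is at most a sum of $n$ variables with a common integrable law that does not depend on $n$. Hence $K_n/n$ is uniformly integrable, and $\E K_n=o(n)$. By \eqref{eq:lip}, $|\E L(v_n)-e(n/b)|\le4\,\E K_n=o(n)$, as required.
\end{proof}

The next proof uses the known comparison of associated and independent variables~\cite{CV04}, which we reprove in the form needed.

\begin{lem}\label{lem:assoc}
Let $\Pi^{(1)}$ satisfy (C1), and let $\Pi^{(2)}$ be independent of it with $\E n_2<\infty$. Replacing $\Pi^{(1)}$ by an independent Poisson process with the same mean function does not increase $\E L(w)$.
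\end{lem}

\begin{proof}
Condition on $\Pi^{(2)}$. Its points cut $(0,T]$ into intervals. Cut each of these into $r$ equal pieces, and let $Z=(Z_1,\dots,Z_m)$ be the counts of $\Pi^{(1)}$ in the pieces. Then $L(w)=G(Z)$ for a deterministic function $G$. By \eqref{eq:lip}, the increments $G(Z+\mathbf e_i)-G(Z)$ are bounded by $4$ in absolute value.

These increments are nondecreasing in $Z$. Indeed, let pieces $i$ and $j$ belong to runs $\kappa\le\kappa'$, and let $h$ encode the word. Adding an $A$ to run $\kappa$ can be encoded by lowering $h_0,\dots,h_\kappa$ by one. Adding an $A$ to run $\kappa'$ can be encoded by raising all coordinates from $h_{\kappa'+1}$ onwards by one. If $h'$ is the result of both changes, then $h\wedge h'$ and $h\vee h'$ are the results of the single changes. Lemma~\ref{lem:sub} gives
\[
G(Z+\mathbf e_i)+G(Z+\mathbf e_j)\le G(Z)+G(Z+\mathbf e_i+\mathbf e_j).
\]

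Write $Z=(Z_1,Z')$, and let $Z_1^*$ be a copy of $Z_1$ independent of $Z$. Telescoping in the first coordinate and using association, we get
\[
\E G(Z_1,Z')-\E G(Z_1^*,Z')=\sum_{k\ge0}\Cov\big(\one\{Z_1>k\},\,G(k+1,Z')-G(k,Z')\big)\ge0 .
\]
The series converges absolutely because $\E Z_1<\infty$. Condition on $Z_1^*$ and repeat with $Z_2$, and so on. This gives $\E G(Z)\ge\E G(Z^*)$, where $Z^*$ has independent coordinates with the same marginals as $Z$.

Let $p_i=\PP(Z_i\ge1)$ and $\delta_i=\E(Z_i-1)^+=\E Z_i-p_i$. Pass from the law of $Z_i$ to Bernoulli$(p_i)$, then to Poisson$(p_i)$, and then to Poisson$(\E Z_i)$. These steps can be coupled with expected absolute errors $\delta_i$, $2(e^{-p_i}-1+p_i)\le p_i^2$ and $\delta_i$. So $\E G(Z^*)$ differs from the expected loss for the Poisson input by at most $4\sum_i(2\delta_i+p_i^2)$.

Let $r\to\infty$. Since $\Pi^{(1)}$ is simple, $\sum_i(Z_i-1)^+$ is eventually zero. It is bounded by $n_1$, so $\sum_i\delta_i\to0$. Moreover, $\sum_ip_i^2\le\E n_1\cdot\max_i\E Z_i\to0$ by uniform continuity of the mean function.
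\end{proof}

\subsubsection{The least average loss}

Write $\varphi_L$ for the loss rate of two Poisson base processes. By Computation~I in the appendix, $\varphi_L(0,0)=0$ and otherwise
\begin{equation}\label{eq:poisson}
\varphi_{U_A}=\frac{a^3}{(a+b)^2},\qquad\varphi_{U_B}=\frac{b^3}{(a+b)^2},\qquad\varphi_V=\frac{a^3+b^3}{a^2+ab+b^2}.
\end{equation}
We can now prove the main theorem.

\begin{thm}\label{thm:main}
For every $T>0$, every $(a,b)$-clustered adversary satisfies $\E L(w)\ge\varphi_L(a,b)$. In particular,
\[
\frac{\E F}{a+b}\ \ge\ f(a,b)\ \ge\ \frac14,\qquad\qquad\frac{\E D}{a+b}\ \ge\ g(a,b)\ \ge\ \frac13 .
\]
The right-hand inequalities are strict unless $a=b$. The left-hand inequalities are sharp for every ratio $a/b$, since independent homogeneous Poisson inputs satisfy
\[
\E F\le(a+b)f(a,b)+12,\qquad\E D\le(a+b)g(a,b)+4 .
\]
\end{thm}

\begin{proof}
Condition on the environment, and let $a_*,b_*$ be the conditional means of $n_1,n_2$. By Lemma~\ref{lem:assoc}, each input of type (C1) can in turn be replaced by a Poisson process without increasing the expected loss. This Poisson process is the Poisson base process run on its mean function, so it is of type (C2).

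Both inputs are now independent renewal base processes $\xi,\eta$ run on deterministic clocks, and their gaps dominate $\mathrm{Exp}(1)$ in the convex order. Theorem~\ref{thm:clock} and two applications of Lemma~\ref{lem:renewal} show that the conditional expected loss is at least
\[
\ell^{\xi,\eta}_L(a_*,b_*)\ge\varphi_L(a_*,b_*).
\]
The function $\varphi_L$ is convex by Theorem~\ref{thm:clock}. Averaging over the environment therefore gives $\E L(w)\ge\varphi_L(a,b)$.

The lower bounds now follow from Theorem~\ref{thm:rank} together with \eqref{eq:poisson}, \eqref{eq:f} and \eqref{eq:g}. The upper bounds are the last statement of Theorem~\ref{thm:clock}.
\end{proof}

\begin{remark}
Neither clustering nor conditional independence can be dropped. For renewal inputs on steady clocks with $Y\cx\mathrm{Exp}(1)$, Lemma~\ref{lem:renewal} reverses the comparison of loss rates. Two randomly shifted grids of equal mesh alternate, and have loss rate zero.

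As for independence, let $\Pi^{(1)}$ be a unit Poisson process and $\Pi^{(2)}$ its translate by $\epsilon$. Every $A$ with no other $A$ within distance $\epsilon$ is immediately followed by its own copy. So the long-run proportion of lost dimensions is at most $1-e^{-2\epsilon}$, although both inputs are Poisson. Inputs that excite one another are not covered by the theorem.
\end{remark}

For Cox inputs the bounds also hold along almost every sample path, with no stationarity or moment assumption on the clocks.

\begin{cor}
For Cox inputs on $(0,\infty)$ with $\Lambda_1(T)+\Lambda_2(T)\to\infty$ almost surely,
\[
\liminf_{T\to\infty}\frac F{n_1+n_2}\ge\frac14\quad\text{and}\quad\liminf_{T\to\infty}\frac D{n_1+n_2}\ge\frac13\qquad\text{almost surely.}
\]
\end{cor}

\begin{proof}
Condition on the clocks, and choose $T_k$ with $\Lambda_1(T_k)+\Lambda_2(T_k)=k^2$. The labelled points in $(0,T_k]$ form a Poisson process of total mass $k^2$. By the Poincar\'e inequality \cite[Theorem 18.7]{LP17}, a functional of this process that changes by at most $4$ when a point is added has variance at most $16k^2$. This applies to $L(w)$ and to $|w|$.

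By Chebyshev's inequality and the Borel--Cantelli lemma, both are almost surely within $o(k^2)$ of their means. Theorems~\ref{thm:main} and~\ref{thm:rank} give the claim along the sequence $T_k$. Only $o(k^2)$ letters arrive in $(T_k,T_{k+1}]$, so \eqref{eq:lip} extends it to all $T$.
\end{proof}

A positive proportion is lost even when nothing is assumed about the law of the second input. In the next statement that input is part of the environment, so it may be chosen with full knowledge of the conditional law of the first.

\begin{cor}\label{cor:onesided}
Suppose that, given an environment, $\Pi^{(1)}$ is clustered and $\Pi^{(2)}$ is a fixed finite set. Let $a=\E n_1$ and $b=\E n_2$ be positive and finite, and put $\rho=a/b$. Then
\[
\E F\ge b\big(\rho-2+(2+\rho)e^{-\rho}+e^{-2\rho}\big),\qquad
\E D\ge b\Big(\rho-1+\frac{2e^{-2\rho}}{1-\rho e^{-\rho}}\Big).
\]
A homogeneous Poisson process and an independent, uniformly shifted equidistant grid attain these bounds up to the additive constants $12$ and $4$.
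\end{cor}

\begin{proof}
Condition on the environment. By Lemma~\ref{lem:assoc} we may assume that $\Pi^{(1)}$ is of type (C2), with base process $\xi$ and clock $\Lambda$. Let $\eta=\mathbb Z+\Theta$, where $\Theta$ is independent and uniform on $(0,1)$.

Insert a unit interval of time at each point of $\Pi^{(2)}$. Let $\Lambda_1$ stand still on the inserted intervals and follow $\Lambda$ elsewhere. Let $\Lambda_2$ have slope $1$ on the inserted intervals and stand still elsewhere. Run on these clocks, $\xi$ and $\eta$ almost surely produce the original word. By Theorem~\ref{thm:clock} and Lemma~\ref{lem:renewal}, the conditional expected loss is at least $\ell_L^{\pi,\eta}(\Lambda(T),n_2)$, where $\pi$ is the Poisson base process.

Convexity now gives $\E L(w)\ge\ell^{\pi,\eta}_L(a,b)$. These rates are evaluated in Computation~II. Theorems~\ref{thm:rank} and~\ref{thm:clock} complete the proof.
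\end{proof}

\begin{cor}
Let $d\ge2$ inputs be independent and clustered given an environment, with finite positive expected sizes $a_1,\dots,a_d$ of sum $S$. Let $F_d$ count the data points that are nonextant in all $d-1$ H--Y estimators between their own security and another one. Then
\[
\frac{\E F_d}{S}\ge\sum_{k=1}^d\Big(\frac{a_k}S\Big)^3\ge\frac1{d^2}.
\]
\end{cor}

\begin{proof}
A clustered process misses an interval of expected count $\mu$ with probability at least $e^{-\mu}$. Under (C2) this probability is $\E(Y-\mu)^+\ge e^{-\mu}$. Under (C1), association bounds it below by $\prod_i(1-\E Z_i)$, where the $Z_i$ are the counts in a fine partition of the interval. This product tends to $e^{-\mu}$.

By the proof of Theorem~\ref{thm:rank}, the $i$th point of $\Pi^{(k)}$ is counted by $F_d$ if all other inputs miss $I^{(k)}_{i-1}\cup I^{(k)}_i$. Condition on the environment and on $\Pi^{(k)}$. The probability of this event is at least what it would be if the other inputs were replaced by one Poisson process with their total mean function. So Theorem~\ref{thm:main} with $L=U_A$ shows that $\Pi^{(k)}$ contributes at least $a_k^3/S^2$ to $\E F_d$. The last inequality follows from convexity of the cube.
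\end{proof}

\subsection{Algorithms}

\subsubsection{Counting lost dimensions}

Merge the two inputs and read the word from left to right. Whenever the letters read since the last cut include both an $A$ and a $B$, make a new cut. By \eqref{eq:greedy} the number of cuts is $R$, and by Theorem~\ref{thm:rank}
\[
D=n_1+n_2-2(R-1)^+ .
\]
This takes $O(n_1+n_2)$ steps.

\subsubsection{A minimal representation}

Georgiadis \cite[Remark 5]{G24} asked for a minimal representation of the estimator as a sum of products, and for an efficient way to find it. The cuts provide one. Let $R\ge1$. Break the staircase of $M(w)$ at the last letter of each block. This leaves $R+1$ straight segments, of which the first and the last lie in rows or columns of unbounded intervals. Each remaining segment, restricted to the bounded intervals, telescopes to a product of two price differences. The cuts $BA\,|\,AAAB\,|\,AAB\,|\,BBA\,|\,B$ give \eqref{eq:example}.

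This representation is the one of Palandri and Bibinger; see \cite[Section 3]{B11}. Theorem~\ref{thm:rank} shows that it is minimal, because a sum of $k$ products of a linear form in $x$ and a linear form in $y$ has rank at most $k$.

\subsection{Computational exploration}

Table~\ref{tab} evaluates the bounds at the four rate ratios used in~\cite{G24}. The entries come from the closed formulas, and no simulation is involved. The first row has the same values as the theoretical row of \cite[Table 1]{G24}. They are now lower bounds for every clustered adversary and every horizon.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
 & & $a/b=1$ & $a/b=2$ & $a/b=4$ & $a/b=10$\\ \hline
Both inputs clustered & points & $1/4$ & $1/3$ & $13/25$ & $91/121$\\
 & dimensions & $1/3$ & $3/7$ & $13/21$ & $91/111$\\
Second input arbitrary & points & $0.119$ & $0.187$ & $0.422$ & $0.727$\\
 & dimensions & $0.214$ & $0.350$ & $0.600$ & $0.818$\\ \hline
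\end{tabular}
\caption{Sharp lower bounds on $\E F/(a+b)$ and $\E D/(a+b)$ from Theorem~\ref{thm:main} and Corollary~\ref{cor:onesided}. Decimals are rounded.}\label{tab}
\end{table}

\appendix
\section*{Appendix}

\subsection*{Computation I: two Poisson inputs}

If $ab=0$, then \eqref{eq:poisson} is immediate. Otherwise put $p=a/(a+b)$ and $q=1-p$. The word $w_t$ has a Poisson length of mean $(a+b)t$. Given its length, its letters are independent, and each is $A$ with probability $p$. As in~\cite{G24}, an interior letter is counted by $U_A$ with probability $p^3$ and by $U_B$ with probability $q^3$. This gives $\varphi_{U_A}$ and $\varphi_{U_B}$.

In an infinite word of this kind, the blocks in \eqref{eq:greedy} are independent and identically distributed. Their mean length is
\[
1+\frac pq+\frac qp=\frac{1-pq}{pq}.
\]
By the elementary renewal theorem, the expected number of blocks per letter tends to $pq/(1-pq)$. This is the known frequency of refresh times under Poisson sampling; compare~\cite{B11}. Hence
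\[
\varphi_V(a,b)=(a+b)\Big(1-\frac{2pq}{1-pq}\Big)=(a+b)\,\frac{1-3pq}{1-pq}=\frac{a^3+b^3}{a^2+ab+b^2}.
\]

\subsection*{Computation II: a Poisson input and a grid}

The $B$'s arrive at rate $b$. The runs between them have independent Poisson lengths $K$ of mean $\rho=a/b$. Put $p_0=\PP(K=0)=e^{-\rho}$ and $p_1=\PP(K=1)=\rho e^{-\rho}$. A run contributes $(K-2)^+$ to $U_A$, and a $B$ contributes to $U_B$ when both neighbouring runs are empty. Thus
\[
\ell^{\pi,\eta}_U(a,b)=b\big(\E(K-2)^++p_0^2\big)=b\big(\rho-2+2p_0+p_1+p_0^2\big).
\]

For $V$, pair the letters greedily from the left. Call a $B$ \emph{closed} if it is paired with the letter before it, and \emph{open} otherwise. After a closed $B$, the next $B$ is open exactly when the run between them is empty. After an open $B$, the next $B$ is closed exactly when the run has length at least $2$. This two-state Markov chain is open with long-run frequency
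\[
\frac{p_0}{p_0+\PP(K\ge2)}=\frac{p_0}{1-p_1}.
\]
A $B$ remains unpaired exactly when it is open and the following run is empty, which has frequency $p_0^2/(1-p_1)$. The number of unpaired $B$'s is $n_2-R$, and $V=n_1-n_2+2(n_2-R)$. Therefore
\[
\ell^{\pi,\eta}_V(a,b)=b\Big(\rho-1+\frac{2p_0^2}{1-p_1}\Big).
\]

\end{document}
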